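\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newcommand{\no}[1]{\overline{#1}}
\def\B{\mathfrak B}
\def\F{\mathcal F}
\def\K{\mathcal K}
\def\M{\mathcal M}
\def\T{\mathcal T}
\def\Pt{\mathcal P}
\def\R{\mathbb R}
\def\Q{\mathbb Q}

\title{Probabilistic Modus Ponens at Every Depth:\\
Complexity and Propagation Rules for Nested Conditionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Probabilistic Modus Ponens at Every Depth}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Sanfilippo, Pfeifer and Gilio showed that the bounds of probabilistic modus
ponens do not change when the antecedent is itself a conditional. We study the
probability logic obtained when such nesting is unrestricted. Conditionals are
events of a Boolean algebra, they obey van Fraassen's minimal laws, and their
probabilities form a coherent conditional probability. We prove that checking
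coherence is NEXP-complete and that p-entailment is coNEXP-complete, already for
sentences in two variables. We also determine the propagation rules: the sets of
assessments compatible with one certain premise are exactly the closed
semialgebraic subsets of the unit cube defined over the rationals. Both results
remain true if, over a fixed number of at least two variables, one also imposes
the Gilio--Sanfilippo conjunction formula for ordinary conditional events and
their iteration formula at every depth.
\end{abstract}

\section{Introduction}
Probabilistic modus ponens leads from $P(A)=x$ and $P(C|A)=y$ to
$xy\le P(C)\le xy+1-x$. Sanfilippo, Pfeifer and Gilio \cite{SPG17} proved that
these bounds stay tight when $A$ is replaced by a conditional event $A|H$, so
that the second premise concerns the iterated conditional $C|(A|H)$. Other rules
have been lifted to iterated conditionals one at a time, among them centering
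\cite{SPOG18} and weak contraposition \cite{CPS26}; see also \cite{GPS18}.
A general question lies behind these results. Suppose that events may be replaced
by conditionals again and again. Which propagation rules arise, and how hard is
it to decide whether an inference is valid?

Without compounds and nesting the answer is known. The coherent values of a
conclusion form an interval \cite{CS02}, checking coherence is NP-complete, and
Adams' p-entailment \cite{Ad75} is coNP-complete \cite{BGLS05}. With unrestricted
nesting, probabilistic modus ponens amounts to Stalnaker's thesis \cite{St70}
that the probability of every conditional is the corresponding conditional
probability (Proposition~\ref{PROP:MP}). Despite the triviality results of Lewis
\cite{Le76}, van Fraassen \cite{vF76} showed that the thesis has nontrivial models
for a weak conditional logic. Further models are given in \cite{Ba15,Da05}.
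Boolean algebras of non-nested conditionals are studied in \cite{FGGS22,FGH20}.
The logic of van Fraassen's sequence models, which satisfy a restricted form of
the thesis, is studied in \cite{DM24}.

We answer the general question for the class of all coherent models of the
thesis. We also answer it for the subclass of \emph{standard} models, which obey
the conjunction and iteration formulas used in \cite{SPG17} and have a fixed
number $k\ge2$ of variables. Antecedents of probability zero are allowed in both
classes.
\begin{description}
\item[Complexity (Theorem~\ref{THM:COMPLEXITY})]
\emph{Coherence and p-consistency are NEXP-complete, and p-entailment is
coNEXP-complete.}
\item[Propagation rules (Theorem~\ref{THM:SETS})]
\emph{A set $S\subseteq[0,1]^n$ is the set of coherent assessments on some $n$
sentences, given that one further sentence has probability $1$, if and only if
$S$ is closed and semialgebraic over $\Q$.}
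\end{description}
Here NEXP is nondeterministic time $2^{L^{O(1)}}$ for inputs of length $L$. Two
variables suffice in both theorems. Thus the agreement between nested and
non-nested rules found in \cite{SPG17} is far from typical. A single certain
premise, in which no number occurs, can force a conclusion to have probability
$1/\sqrt2$, or leave it exactly the two values $0$ and $1$. The formulas in
\cite{SPG17} do not define conjunctions of iterated conditionals, and we add no
rule that would fix them. We make no claim about semantics with such an
additional rule.

Section~\ref{SEC:PRE} gives the definitions. In Section~\ref{SEC:RES} we
characterize coherence at every depth by finite systems, and we show how a certain
premise can express exponentially many equations. Section~\ref{SEC:MAIN} contains
the two main theorems, and Section~\ref{SEC:END} some open questions.

\section{Preliminary notions}\label{SEC:PRE}
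Events are elements of a Boolean algebra, with sure event $\Omega$ and impossible
event $\emptyset$. We write $ST$ or $S\wedge T$ for the conjunction and $\no S$
for the negation. The symbols $\Rightarrow$ and $\leftrightarrow$ denote material
connectives. An event and its indicator have the same symbol.

\subsection{Coherent conditional probability}\label{SEC:LAYERS}
A \emph{full conditional probability} on a Boolean algebra is a function $Q(S|T)$,
defined for $T\ne\emptyset$, such that $Q(\cdot|T)$ is a finitely additive
probability, $Q(T|T)=1$, and the chain rule
\begin{equation}\label{EQ:CHAIN}
Q(RS|T)=Q(S|T)\,Q(R|ST)\qquad(ST\neq\emptyset)
\end{equation}
holds. We put $Q(S)=Q(S|\Omega)$. An assessment on conditional events is coherent
in de Finetti's betting scheme exactly when it is the restriction of such a
function \cite{CS02}.

On the subsets of a finite set $W$ we use the familiar representation by layers
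\cite{CS02}. Put $R_0=W$ and $R_{j+1}=\{w\in R_j:Q(w|R_j)=0\}$, until the empty
set is reached. For $w\in R_j\setminus R_{j+1}$ put $\kappa(w)=j$ and
$\lambda_w=Q(w|R_j)$. Let $T^\circ$ be the set of points of $T$ at which $\kappa$
is smallest, and let $\lambda(S)=\sum_{w\in S}\lambda_w$. By (\ref{EQ:CHAIN}),
\begin{equation}\label{EQ:LAYERS}
Q(S|T)=\lambda(S\cap T^\circ)/\lambda(T^\circ).
\end{equation}
Order the field $\R(\varepsilon)$ of rational functions so that $\varepsilon$ is a
positive infinitesimal. Any positive weights $\nu(w)\in\R(\varepsilon)$ define a
full conditional probability
\[
Q_\nu(S|T)=\lim_{\varepsilon\to0^+}\nu(S\cap T)/\nu(T).
\]
Every $Q$ arises in this way, with $\nu(w)=\lambda_w\varepsilon^{\kappa(w)}$.

\subsection{Conjunction and iterated conditional}
In \cite{GS14,SPG17} a conditional event $A|H$ of probability $x$ is the random
quantity $AH+x\no H$. If $P(B|K)=y$, conjunction and iteration are given by
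\begin{align}
(A|H)\wedge(B|K)&=AHBK+x\no HBK+yAH\no K+z\no H\,\no K,\label{EQ:CONJ}\\
(B|K)|(A|H)&=(B|K)\wedge(A|H)+\mu\,(1-A|H),\label{EQ:ITER}
\end{align}
where $z$ and $\mu$ are the previsions of the left-hand sides. To allow arbitrary
nesting we treat conditionals as events of a larger algebra, subject to the laws
of van Fraassen's logic CE \cite{vF76} for possible antecedents. The random
quantities are recovered in Definition~\ref{DEF:STANDARD}.

\begin{definition}\label{DEF:SPACE}{\rm
A \emph{conditional space} consists of a Boolean algebra $\B$, a finitely additive
probability $P$ on $\B$, and an event $(S|T)\in\B$ for all $S,T\in\B$ with
$T\neq\emptyset$, such that
\begin{description}
\item[(c1)] $S\mapsto(S|T)$ is a Boolean homomorphism;
\item[(c2)] $(T|T)=\Omega$;
\item[(c3)] $T\wedge(S|T)=TS$;
\item[(c4)] the probabilities $P(S|T)$ of the events $(S|T)$ form a full
conditional probability.
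\end{description}
The space is \emph{regular} if $P(S)>0$ for all $S\ne\emptyset$.}
\end{definition}
By (c1)--(c3) we have $(S|T)=(ST|T)$ and $(S|\Omega)=S$. Hence (c4) includes the
product formula $P(ST)=P(T)P(S|T)$. In fact (c4) says exactly that probabilistic
modus ponens holds for all events, under every supposition.

\begin{proposition}\label{PROP:MP}
Assume {\rm(c1)--(c3)}. Then {\rm(c4)} holds if and only if, for all
$A,C,K\in\B$ with $AK\ne\emptyset$, the values $x=P(A|K)$ and $y=P(C|AK)$ satisfy
$xy\le P(C|K)\le xy+1-x$.
\end{proposition}
\begin{proof}
Only the chain rule is at issue. It gives $P(AC|K)=xy$, and the bounds follow
from $0\le P(\no AC|K)\le1-x$. Conversely, the lower bound applied to $AC$ and to
$A\no C$ gives $P(AC|K)\ge xy$ and $P(A\no C|K)\ge x(1-y)$. The left-hand sides
add up to $x$, so both inequalities are equalities. \qed
\end{proof}

\emph{Sentences} are built from variables and $\Omega$ by the Boolean connectives
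and the operation $(\beta|\alpha)$, whose \emph{antecedent} is $\alpha$. A
\emph{model} of a family of sentences is a conditional space together with an
event for each variable, such that every antecedent occurring in the family is
evaluated as an event other than $\emptyset$.

Whenever we speak of standard models, the number $k\ge2$ of variables is fixed.
Their Boolean combinations are the \emph{ordinary} events, and the $2^k$
conjunctions that decide all of them are the \emph{atoms}, denoted by $\omega$.

\begin{definition}\label{DEF:STANDARD}{\rm
A model is \emph{standard} if no atom is impossible and the random quantities
$\widehat S(\omega)=P(S|\omega)$ satisfy the following conditions.
\begin{description}
\item[(s1)] $\widehat{(S|T)}=\widehat{ST}+P(S|T)(1-\widehat T)$ for all
$S,T\in\B$ with $T\neq\emptyset$.
\item[(s2)] For ordinary $A,H,B,K$ with $H,K\ne\emptyset$, the random quantity of
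the event $(A|H)\wedge(B|K)$ is the right-hand side of (\ref{EQ:CONJ}), where $z$
is the probability of this event.
\end{description}}
\end{definition}
Condition (s1) is formula (\ref{EQ:ITER}) at every depth. By (c3) it is
equivalent to
\begin{equation}\label{EQ:S1}
P\big((S|T)\wedge\no T\,\big|\,\omega\big)=P(\no T|\omega)\,P(S|T).
\end{equation}
The \emph{four classes} considered below are those of all models, of regular
models, of standard models, and of regular standard models.

\begin{definition}{\rm
Fix a class $\K$ of models. An assessment $\M=(z_1,\dots,z_n)$ on
$\F=\{\varphi_1,\dots,\varphi_n\}$ is \emph{coherent} if some model of $\F$ in
$\K$ has $P(\varphi_i)=z_i$ for all $i$. The set of coherent assessments is
$\Pi(\F)$. The family $\F$ is \emph{p-consistent} if $(1,\dots,1)\in\Pi(\F)$. A
p-consistent family \emph{p-entails} $\varphi$ if
$(1,\dots,1,z)\in\Pi(\F\cup\{\varphi\})$ implies $z=1$.}
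\end{definition}

\begin{remark}
When $P(A|H)=0$, the betting convention of \cite[Remark 3]{SPG17} identifies
$C|(A|H)$ with $C|AH$. We do not impose this identification. Our complexity lower
bounds are unaffected by it, since they hold for every class that contains the
regular standard models.
\end{remark}

\subsection{Complexity and semialgebraic sets}
Sentences are given as strings and rational numbers in binary. Reductions are
polynomial-time many-one reductions. A set is \emph{semialgebraic over $\Q$} if
it is defined by a Boolean combination of polynomial inequalities with rational
coefficients. We use three known results.
\begin{description}
\item[(T1)] Whether a Boolean combination of $s$ polynomial inequalities of degree
at most $d$, in $m$ real variables and with integer coefficients of length at
most $b$, has a solution can be decided in time $b^{O(1)}(sd)^{O(m)}$ \cite{Re92}.
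\item[(T2)] \textsc{Succinct 3Sat} is NEXP-complete \cite[Ch.~20]{Pa94}. The input
is a circuit describing a 3CNF formula with $n$ variables and $n$ clauses, where
$n\ge2$ is a power of $2$. Given $j<n$ in binary and $l\in\{1,2,3\}$, the circuit
returns the variable and the sign of the $l$-th literal of clause $j$. The
question is whether the formula is satisfiable.
\item[(T3)] Projections of sets semialgebraic over $\Q$ are semialgebraic over
$\Q$. A closed set of this kind is a finite union of sets
$\{f_1\ge0,\dots,f_s\ge0\}$, where the polynomials $f_i$ have real algebraic
coefficients. These are the Tarski--Seidenberg theorem and the finiteness theorem,
applied over the real algebraic numbers \cite{BCR98}.
\end{description}

\section{Some results on nested conditionals}\label{SEC:RES}
We first show that finite data on conditionals can always be completed to a model,
and we deduce a characterization of coherence. We then construct the premises
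needed in Section~\ref{SEC:MAIN}.

\subsection{Extension of finite frames}
\begin{definition}{\rm
A \emph{frame} is a finite set $W$ with positive weights
$\nu(w)\in\R(\varepsilon)$ and, for each nonempty $T\subseteq W$, a partition
$\Pt_T$ of $T$ and a map $f_T:W\to\Pt_T$ such that
\begin{equation}\label{EQ:FRAME}
w\in f_T(w)\quad(w\in T),\qquad Q_\nu(f_T=E)=Q_\nu(E|T)\quad(E\in\Pt_T).
\end{equation}
The frame is \emph{real} if its weights are real. If $W$ is partitioned into
nonempty sets representing the atoms, the frame is \emph{neutral} if, for all
$T,E,\omega$,
\begin{equation}\label{EQ:NEUTRAL}
Q_\nu(\{f_T=E\}\cap\no T\,|\,\omega)=Q_\nu(\no T|\omega)\,Q_\nu(E|T).
\end{equation}
A conditional space \emph{extends} the frame if the subsets of $W$ form a
subalgebra of it, $P(S|T)=Q_\nu(S|T)$ on this subalgebra, and $(E|T)=\{f_T=E\}$
for all $T$ and all $E\in\Pt_T$.}
\end{definition}
The trivial partition $\Pt_T=\{T\}$ always satisfies (\ref{EQ:FRAME}) and
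(\ref{EQ:NEUTRAL}). It is understood whenever no partition is specified. The next
lemma adapts the constructions by stages of \cite{Da05,vF76} to prescribed finite
data and to antecedents of probability zero.

\begin{lemma}\label{LEM:EXT}
Every frame is extended by a conditional space, which is regular if the frame is
real and satisfies {\rm(s1)} if the frame is neutral.
\end{lemma}
\begin{proof}
Let $W'$ consist of the tuples $(w,(s_T)_T)$, with $T$ ranging over the nonempty
subsets of $W$, such that $s_T=w$ if $w\in T$ and $s_T\in f_T(w)$ otherwise. Give
such a tuple the weight
\[
\nu'(w,(s_T)_T)=\nu(w)\prod_{T\not\ni w}\frac{\nu(s_T)}{\nu(f_T(w))}.
\]
Identify subsets of $W$ with their preimages in $W'$. This preserves weights. For
nonempty $G\subseteq W$ and $v\in E\in\Pt_T$ we have
\begin{equation}\label{EQ:STEP}
Q_{\nu'}(\{s_T=v\}\cap\no T\,|\,G)=Q_\nu(\{f_T=E\}\cap\no T\,|\,G)\,Q_\nu(v|E).
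\end{equation}
Take $G=W$ and add $Q_\nu(v)=Q_\nu(E)Q_\nu(v|E)$. Since $E=\{f_T=E\}\cap T$, we get
\[
Q_{\nu'}(s_T=v)=Q_\nu(f_T=E)\,Q_\nu(v|E)=Q_\nu(v|T).
\]
So $W'$ becomes a frame if each old set $T$ is partitioned into the preimages of
its points and the new map $f_T$ selects the preimage of $s_T$. Equation
(\ref{EQ:STEP}) with $G=\omega$ shows that neutrality is preserved. Real weights
remain real.

Repeat this step, and let $\B$ be the union of the resulting chain of finite
algebras. The weights define a full conditional probability $Q$ on $\B$; put
$P=Q(\cdot|\Omega)$. For $S,T$ at some stage define $(S|T)=\{s_T\in S\}$ at the
next stage. This does not depend on the stage, because each later selection
$s_T$ lies over the earlier one. Conditions (c1)--(c3) are immediate. We have
shown that $(S|T)$ has probability $Q(S|T)$, which gives (c4). Summing
(\ref{EQ:NEUTRAL}) over the points of $S\cap T$ gives (\ref{EQ:S1}). \qed
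\end{proof}

\begin{example}\label{EX:ORDERS}
This is the construction of \cite{vF76}, in the finite form used in \cite{FGH20}.
Take positive weights $\nu$ on the atoms. Let $V$ be the set of linear orders
$(\omega_1,\omega_2,\dots)$ of the atoms, with weights
$\prod_i\nu(\omega_i)/\sum_{j\ge i}\nu(\omega_j)$. Identify an ordinary event
with the set of orders whose first atom implies it. For ordinary
$T\neq\emptyset$, let $\Pt_T$ consist of the atoms in $T$, and let $f_T$ select
the earliest of them.

For real weights this is the order of first appearance in a sequence of
independent draws. Hence $f_T$ has the distribution $\nu(\cdot)/\nu(T)$ on $T$.
Moreover, the distribution of a pair $(f_T,f_{T'})$ is unchanged by conditioning
on a first atom outside $T\vee T'$. These facts are identities between rational
functions of the weights, so they also hold in $\R(\varepsilon)$. They show that
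$V$ is a neutral frame and that (s2) holds in every extension of $V$.

By Lemma~\ref{LEM:EXT}, every full conditional probability on the ordinary events
extends to a standard model. For ordinary conditional events, coherence and
p-entailment therefore have their usual meaning.
\end{example}

\subsection{Characterization of coherence}
Let $\F=\{\varphi_1,\dots,\varphi_n\}$. A \emph{constituent} is an assignment of
truth values to the subsentences of $\F$ that respects $\Omega$ and the Boolean
connectives. Given a nonempty set $W$ of constituents, let $[\varphi]\subseteq W$
be the set where $\varphi$ is true. Let $\T$ consist of $W$ and the sets
$[\alpha]$ for the antecedents $\alpha$ in $\F$. For $T\in\T$, list all
subsentences $(\beta_j|\alpha_j)$ with $[\alpha_j]=T$, and define the binary
vectors
\[
X_T(w)=\big(w(\beta_j)\big)_j,\qquad Y_T(w)=\big(w(\beta_j|\alpha_j)\big)_j .
\]
Call $W$ \emph{admissible} if, for every $T\in\T$, the set $T$ is nonempty,
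$Y_T=X_T$ on $T$, and every value of $Y_T$ on $W$ is a value of $X_T$ on $T$.

In the two standard classes we assume that $\F$ contains sentences for all of
$A|H$, $(A|H)\wedge(B|K)$ and $((A|H)\wedge(B|K))|\omega$, with $A,H,B,K$ as in
(s2). Then (s2) is a list of linear equations for $\M$. Since $k$ is fixed, this
adds a fixed number of sentences, and the original $\Pi(\F)$ is recovered by
projection.

\begin{theorem}[Characterization of coherence]\label{THM:COH}
For the class of all models, the following are equivalent.
\begin{description}
\item[(a)] $\M=(z_1,\dots,z_n)$ is coherent.
\item[(b)] There are an admissible $W$ and a full conditional probability $Q$ on
its subsets such that $Q([\varphi_i])=z_i$ and $Q(Y_T=u)=Q(X_T=u\,|\,T)$ for all
$i$, all $T\in\T$ and all $u$.
\item[(c)] There are an admissible $W$ and a map
$\kappa:W\to\{0,\dots,|W|-1\}$ for which the following system is solvable:
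\[
(\Sigma)\quad\left\{
\begin{array}{l}
\lambda_w\ge0,\qquad \lambda(T^\circ)=h_T>0,\qquad h_W=1,\\[2pt]
\lambda(T^\circ\cap\{X_T=u\})=h_T\,\lambda(W^\circ\cap\{Y_T=u\}),\\[2pt]
\lambda(W^\circ\cap[\varphi_i])=z_i .
\end{array}\right.
\]
\end{description}
For regular models, require also $Q(w)>0$ in {\rm(b)}, and $\kappa=0$ and
$\lambda_w>0$ in {\rm(c)}, for all $w$. For standard models, require also the
equations {\rm(s2)} for $\M$, and add to {\rm(b)} and {\rm(c)}, respectively,
\begin{gather}
Q(\{Y_T=u\}\cap\no T\,|\,\omega)=Q(\no T|\omega)\,Q(Y_T=u),\label{EQ:BSTD}\\
\lambda(\omega^\circ\setminus T)=g_{\omega,T},\quad
\lambda\big((\omega^\circ\setminus T)\cap\{Y_T=u\}\big)
=g_{\omega,T}\,\lambda(W^\circ\cap\{Y_T=u\}).\label{EQ:CSTD}
\end{gather}
\end{theorem}
\begin{proof}
(a)$\,\Rightarrow\,$(b). Given a model, let $W$ be the set of constituents that
are possible in it. The subsets of $W$ form a subalgebra of $\B$; let $Q$ be the
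restriction of $P(\cdot|\cdot)$. Antecedents with the same set $[\alpha]$ are the
same event. By (c1) and (c2),
\[
\{Y_T=u\}=\big(T\cap\{X_T=u\}\,\big|\,T\big).
\]
This event is impossible if $T\cap\{X_T=u\}$ is, and $Y_T=X_T$ on $T$ by (c3). So
$W$ is admissible. The equations in (b) follow from the displayed identity, and
(\ref{EQ:BSTD}) follows from (\ref{EQ:S1}).

(b)$\,\Rightarrow\,$(c). Take the layers of $Q$ and use (\ref{EQ:LAYERS}).

(c)$\,\Rightarrow\,$(a). Put $\nu(w)=\lambda_w\varepsilon^{\kappa(w)}$ if
$\lambda_w>0$, and $\nu(w)=\varepsilon^{|W|}$ otherwise. Since $h_T>0$, we have
$Q_\nu(S|T)=\lambda(S\cap T^\circ)/h_T$ for $T\in\T$. Partition each $T\in\T$
according to the value of $X_T$, and put $f_T(w)=T\cap\{X_T=Y_T(w)\}$. By
admissibility and $(\Sigma)$ this is a frame. It is real in the regular case. In
the standard case the atoms are antecedents, hence nonempty, and the frame is
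neutral by (\ref{EQ:CSTD}).

Extend the frame by Lemma~\ref{LEM:EXT} and interpret each variable by the set
where it is true. By induction every subsentence $\varphi$ has the value
$[\varphi]$. Indeed, if $[\alpha_j]=T$, then $([\beta_j]\,|\,T)$ is the union of
the sets $\{Y_T=u\}$ with $u_j=1$, which is $[(\beta_j|\alpha_j)]$. Hence
$P(\varphi_i)=z_i$. In the standard case this also gives (s2). \qed
\end{proof}

\begin{corollary}\label{COR:SA}
In each of the four classes $\Pi(\F)$ is semialgebraic over $\Q$. For the class of
all models and for the class of standard models it is also compact.
\end{corollary}
\begin{proof}
There are finitely many admissible sets $W$. For each of them, condition (b)
defines a set of pairs $(Q,\M)$ in a finite-dimensional unit cube by polynomial
equations with integer coefficients. Strict inequalities are needed only for
regularity. Now project, using (T3). \qed
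\end{proof}

\subsection{Equations expressed by a certain premise}
In this subsection we allow any number of variables. Let $D_1,\dots,D_4$ be the
four conjunctions that decide two new variables. Let $\tau$ be the conjunction of
the sentences
\[
D_c\Rightarrow(D_a\,|\,D_a\vee D_b),
\]
where $(a,b,c,d)$ ranges over the even permutations of $(1,2,3,4)$.

\begin{lemma}\label{LEM:TETRA}
In every model with $P(\tau)=1$, each $D_a$ has probability $1/4$.
\end{lemma}
\begin{proof}
Put $p_a=P(D_a)$. If $(a,b,c,d)$ is even, then so is $(b,a,d,c)$. The events
$(D_a|D_a\vee D_b)$ and $(D_b|D_a\vee D_b)$ are complementary. Up to probability
zero, they contain $D_a\vee D_c$ and $D_b\vee D_d$, respectively. Hence
\begin{equation}\label{EQ:TETRA}
P(D_a|D_a\vee D_b)=p_a+p_c .
\end{equation}
The product formula gives $p_a=(p_a+p_b)(p_a+p_c)$, that is, $p_ap_d=p_bp_c$. Thus
\[
p_1p_2=p_3p_4,\qquad p_1p_3=p_2p_4,\qquad p_1p_4=p_2p_3 .
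\]
If all four numbers are positive, these equations make them equal.

Suppose that one of them is zero. Then the product of any two of the others is
zero, so $p_c=1$ for some $c$. Choose an even permutation $(a,b,c,d)$. The
permutations $(b,d,c,a)$ and $(d,a,c,b)$ are also even, so (\ref{EQ:TETRA}) gives
\[
P(D_b|D_a\vee D_b)=P(D_d|D_b\vee D_d)=P(D_a|D_d\vee D_a)=0 .
\]
By the chain rule, each of $D_a,D_b,D_d$ has probability zero given
$D_a\vee D_b\vee D_d$. This is a contradiction. \qed
\end{proof}

Let $X$ be a list of variables. A \emph{specification} for the distribution of $X$
consists of a Boolean formula $\beta(X)$, required to have probability $1$, and
finitely many constraints of two kinds:
\begin{itemize}
\item $U\approx U'$: two lists of Boolean formulas in $X$, of equal length, have
the same joint distribution;
\item $E\perp F$: two Boolean formulas in $X$ are stochastically independent.
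\end{itemize}
Such constraints are studied in probabilistic team semantics. The idea of
expressing $\approx$ through independence from an auxiliary coin comes from there
\cite{HHKKV19}.

\begin{lemma}\label{LEM:SPEC}
From a specification one can compute in polynomial time a sentence $\gamma_0$,
in $X$ and some new variables, with the following properties.
\begin{description}
\item[(a)] In every model with $P(\gamma_0)=1$, the distribution of $X$ satisfies
the specification.
\item[(b)] For every distribution $p$ satisfying the specification, there are a
real frame and an interpretation of the variables by its subsets such that $X$
has distribution $p$ and $\gamma_0=\Omega$ in every extension of the frame.
\end{description}
\end{lemma}
\begin{proof}
For a list $U$, let $(U|T)$ be the list of the conditionals $(U_i|T)$. For two
lists, let $U\leftrightarrow U'$ be the conjunction of the componentwise
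equivalences. By (c1), the list $(U|T)$ takes the value $u$ with probability
$P(U=u\,|\,T)$.

Each constraint receives its own two new variables, with cells $D_1,\dots,D_4$.
It contributes the sentences $\tau$, $X\leftrightarrow(X|D_1)$ and
$X\leftrightarrow(X|D_2)$, together with
\begin{align}
&D_1\Rightarrow\big(U\leftrightarrow(U'|\no{D_1})\big)
 &&\text{for }U\approx U',\label{EQ:ID}\\
&E\leftrightarrow(E|K),\quad K=D_1\vee D_2F,
 &&\text{for }E\perp F.\label{EQ:IND}
\end{align}
Let $\gamma_0$ be the conjunction of $\beta$ and all these sentences.

(a) By Lemma~\ref{LEM:TETRA} the cells have probability $1/4$. The next two
sentences make $X$ independent of $D_1$ and of $D_2$. So, in the case of
(\ref{EQ:ID}), the list $(U'|\no{D_1})$ has the same distribution as $U'$. It
equals $U'$ on $\no{D_1}$ and, almost surely, $U$ on $D_1$. Hence
\[
P(U'=u)=\tfrac34P(U'=u)+\tfrac14P(U=u),
\]
and $U\approx U'$. In the case of (\ref{EQ:IND}) we have $P(EK)=P(E)P(K)$. This
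reads $P(E)+P(EF)=P(E)(1+P(F))$, which is equivalent to $E\perp F$.

(b) Draw a point $v$ consisting of a value $x$ of $X$, with distribution $p$, and
of one cell for each constraint, chosen uniformly and independently. Let $\pi$ be
the distribution of $v$, restricted to its support. For each antecedent $T$ we
choose a random point $s_T\in T$ with distribution $\pi(\cdot|T)$, such that
$s_T=v$ when $v\in T$. For $v\notin T$ the rules are as follows, where ``the
cell'' is that of the constraint to which $T$ belongs.
\begin{itemize}
\item If $T=D_a\vee D_b$ and $(a,b,c,d)$ is even, change the cell from $c$ to $a$,
or from $d$ to $b$. Keep all other coordinates.
\item If $T=D_a$, change the cell to $a$ and keep all other coordinates.
\item If $T=\no{D_1}$ as in (\ref{EQ:ID}), replace $x$ by a draw from
$p(\cdot\,|\,U'=U(x))$ and choose the cell uniformly in $\{2,3,4\}$. Keep the
other cells. The new value of $X$ has distribution $p$ because $U\approx U'$.
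\item If $T=K$ as in (\ref{EQ:IND}) and $0<p(F)<1$, draw from $\pi$ conditioned on
$K$ and on the truth value that $E$ has at $v$. This is well defined and gives the
distribution $\pi(\cdot|K)$, because $E$ is independent of $K$.
\end{itemize}
If $p(F)$ is $0$ or $1$, then $K$ is $D_1$ or $D_1\vee D_2$, and the rule already
given for that set preserves $x$ and hence $E$. No set receives two different
rules, since each antecedent depends on the cell of its own constraint and on no
other cell.

Choose the points $s_T$ independently given $v$. Let $W$ be the support of
$(v,(s_T)_T)$, weighted by its probabilities, and interpret the variables through
$v$. Partition each antecedent $T$ according to the value of $v$, and let $f_T$
select the block corresponding to $s_T$. This is a real frame. In any extension,
each conditional $(S|T)$ occurring in $\gamma_0$ is the set $\{s_T\in S\}$. By the
rules above, every conjunct of $\gamma_0$ is true at every point of $W$. \qed
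\end{proof}

\subsection{Reduction to two variables}
Nesting allows us to replace all the variables just used by sentences in two
variables $A$ and $H$, and to obtain a standard model at the same time. Put
$G_i=H$ for even $i$ and $G_i=\no H$ for odd $i$. Define
\[
\alpha_0=H\wedge(A|\no H),\qquad\alpha_{i+1}=G_{i+1}\wedge(A|\alpha_i),\qquad
\xi_j=\alpha_{6j-5}\oplus\dots\oplus\alpha_{6j}\quad(j\ge1),
\]
where $\oplus$ is exclusive disjunction. The sentence $\xi_j$ has length $O(j)$.

\begin{lemma}\label{LEM:TWO}
Let $W$ be a real frame and $X_1,\dots,X_r\subseteq W$. There is a regular
standard model that extends $W$ and in which $\xi_j=X_j$ for $j=1,\dots,r$.
\end{lemma}
\begin{proof}
Draw $w\in W$ with probability proportional to its weight. Given $w$, draw bits
$b_1,\dots,b_{6r}$ uniformly subject to the equations
\[
b_{6j-5}\oplus b_{6j-3}\oplus b_{6j-1}
=b_{6j-4}\oplus b_{6j-2}\oplus b_{6j}=X_j(w),\qquad j=1,\dots,r.
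\]
These bits are fair and pairwise independent. Independently of $w$ and the bits,
draw an order from the frame $V$ of Example~\ref{EX:ORDERS}, with equal weights on
the atoms. Let $W^*$ be the support of this experiment, weighted by its
probabilities. We identify subsets of $W$ and of $V$ with their preimages in
$W^*$. Put
\[
Z_0=H\cap\{f_{\no H}\subseteq A\},\qquad Z_i=G_i\cap\{b_i=1\}\quad(1\le i\le6r).
\]
Each $Z_i$ contains half of the probability of every atom in $G_i$. So $Z_i$ is
not ordinary, and $A$ has probability $1/2$ given $Z_i$. The set $Z_i$ does not
come from $W$, because it meets only one of $H$ and $\no H$. The sets $Z_i$ are
distinct, because each has probability $1/4$ and any two meet in probability $0$
or $1/8$.

We may therefore specify partitions on the following three disjoint collections of
proper subsets of $W^*$. Write $Q$ for conditional probability on $W^*$.
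\begin{itemize}
\item For ordinary $T$, use $\Pt_T$ and $f_T$ from $V$. Conditions
(\ref{EQ:FRAME}) and (\ref{EQ:NEUTRAL}) are inherited.
\item For $T$ coming from $W$, use $\Pt_T$ and $f_T$ from $W$. Condition
(\ref{EQ:FRAME}) is inherited. Since $w$ is independent of the atoms, the
left-hand side of (\ref{EQ:NEUTRAL}) is $Q(E|T)-Q(E)=Q(\no T)Q(E|T)$, as required.
\item For $T=Z_i$ with $i<6r$, use the partition $\{Z_iA,Z_i\no A\}$. Outside
$Z_i$, select $Z_iA$ if and only if $b_{i+1}=1$. This bit is fair and independent
of the pair formed by the atom and the indicator of $Z_i$. Both conditions follow.
\end{itemize}
Thus $W^*$ is a real neutral frame. Let the model be given by
Lemma~\ref{LEM:EXT}. It extends both $W$ and $V$, the condition for the antecedent
$\Omega$ being automatic by (c3). Hence it is regular and standard.

We have $\alpha_0=Z_0$. If $\alpha_i=Z_i$ and $i<6r$, then $\alpha_{i+1}=Z_{i+1}$,
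because $G_{i+1}$ is disjoint from $Z_i$. On $H$, the sentence $\xi_j$ is therefore
the parity of the three even-numbered bits of the $j$-th block. On $\no H$ it is
the parity of the three odd-numbered bits. Both parities equal $X_j$. \qed
\end{proof}

We now put these lemmas in the form in which they will be used. Let
$I=\{0,\dots,2^m-1\}$. The unknowns of an \emph{elementary system} are nonnegative
vectors $v\in\R^I$ of mass $|v|=\sum_iv(i)\le1$. Its equations have the forms
\begin{equation}\label{EQ:ELEM}
|v|=1,\qquad u=v+w,\qquad u=f_*v,\qquad|u|=|v|\,|w| .
\end{equation}
Here $f$ is a partial map from $I$ to $I$, given by a circuit, and
$(f_*v)(j)=\sum_{f(i)=j}v(i)$. The size of the system is the sum of $m$, the
numbers of unknowns and equations, and the sizes of the circuits.

\begin{proposition}\label{PROP:SIM}
From an elementary system one can compute in polynomial time a sentence $\gamma$
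and a sentence $\varphi_v$ for each unknown $v$, all in the variables $A,H$, with
the following properties.
\begin{description}
\item[(a)] For every model of these sentences with $P(\gamma)=1$, the system has a
solution with $|v|=P(\varphi_v)$ for all $v$.
\item[(b)] For every solution there is a regular standard model with
$P(\gamma)=1$ and $P(\varphi_v)=|v|$ for all $v$.
\end{description}
\end{proposition}
\begin{proof}
Represent each unknown $v$ by a list $R_v$ of $m+1$ variables, the first of which
is denoted by $N_v$. The formula $\beta$ requires that the whole list be zero if
$N_v$ is false. Let $v(i)$ be the probability that $N_v$ is true and the other
variables spell $i$ in binary. The four kinds of equations are specified as
follows.
\begin{itemize}
\item For $|v|=1$, add $N_v$ to $\beta$.
\item For $u=v+w$, take a new variable $B$ and require $R_v\approx B\wedge R_u$
and $R_w\approx\no B\wedge R_u$, with componentwise conjunction.
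\item For $u=f_*v$, extend the circuit so that it sends the zero list and the
points outside the domain of $f$ to the zero list. Take a new variable for each
gate, and add to $\beta$ the conditions saying that these variables describe the
computation on $R_v$. Require that $R_u$ and the output list have the same
distribution.
\item For $|u|=|v||w|$, take new variables $E,F$ and require $E\approx N_v$,
$F\approx N_w$, $E\perp F$ and $EF\approx N_u$.
\end{itemize}
Every distribution satisfying this specification gives a solution. Conversely,
given a solution, draw the lists $R_v$ and the variables $E,F$ independently, with
the required distributions. Compute the gate variables. When $R_u$ represents $i$,
let $B$ be true with probability $v(i)/u(i)$, and otherwise let it be false. The
resulting distribution satisfies the specification.

Apply Lemma~\ref{LEM:SPEC}, and replace the $j$-th variable by $\xi_j$ in
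$\gamma_0$ and in each $N_v$. This gives $\gamma$ and $\varphi_v$. A model of the
new sentences becomes a model of the old ones if the $j$-th variable is
interpreted as $\xi_j$, so (a) follows from Lemma~\ref{LEM:SPEC}(a). Part (b)
follows from Lemma~\ref{LEM:SPEC}(b) and Lemma~\ref{LEM:TWO}. \qed
\end{proof}

\section{Generalized p-Entailment and Propagation Rules}\label{SEC:MAIN}
The system $(\Sigma)$ has exponentially many unknowns, but it becomes linear once
the few numbers $h_T$ are fixed. This gives the upper bound in the next theorem.
For the lower bound we store an exponentially long truth assignment in one
probability and check it with one multiplication. That a single product makes
linear programming NP-hard is known from \cite{Ma96}. Our check is a relaxation
of the expansion of $x(1-x)$ in iterates of the tent map, used for instance in
\cite{Ya17}.

\begin{theorem}\label{THM:COMPLEXITY}
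For each of the four classes, coherence of a rational assessment and
p-consistency are NEXP-complete, and p-entailment from p-consistent premises is
coNEXP-complete.

The lower bounds hold for sentences in two variables, with a single premise, and
for every class of models containing the regular standard ones. It is coNEXP-hard
even to distinguish whether the least coherent probability of the conclusion,
given the certain premise, is $1$ or $0$.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} It suffices to decide in NEXP whether $\Pi(\F)$ contains a
point satisfying given rational linear equations and strict inequalities. For
failure of p-entailment, the conditions are that the premises have value $1$ and
the conclusion has value less than $1$.

Let $L$ be the input length. There are $2^{O(L)}$ constituents. Guess $W$ and
$\kappa$ as in Theorem~\ref{THM:COH}(c), and check admissibility. In the regular
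cases write $\lambda_w=\delta+\lambda'_w$, with $\delta>0$ and $\lambda'_w\ge0$,
and use $\lambda'$ in place of $\lambda$. Collect $z_i$, $h_T$ and, where present,
$g_{\omega,T}$ and $\delta$ in a vector $\theta$. It has $O(L)$ entries, since the
number of atoms is fixed in the standard cases. Apart from linear conditions on
$\theta$ alone, the system has the form
\[
M(\theta)\lambda=b(\theta),\qquad\lambda\ge0 .
\]
It has $2^{O(L)}$ rows and columns, and its entries are integer polynomials of
degree at most $2$.

For fixed $\theta$, a solvable system of this form has a solution supported on
linearly independent columns. Guess such a set $J$ of columns, and a set of $|J|$
rows on which they remain independent. Let $\Delta(\theta)$ be the determinant of
this submatrix, with $\Delta=1$ if $J$ is empty. Let $\Delta_j(\theta)$, $j\in J$,
be the numerators in Cramer's rule. The guess is correct exactly when some
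$\theta$ satisfies the linear conditions and
\[
\Delta\neq0,\qquad\Delta\Delta_j\ge0\quad(j\in J),\qquad
\sum_{j\in J}M_{ij}\Delta_j=b_i\Delta\quad\text{for every row }i.
\]
These are $2^{O(L)}$ polynomial conditions in $O(L)$ variables, with degrees and
coefficient lengths $2^{O(L)}$. The polynomials can be computed by interpolation
in time $2^{O(L^2)}$. By (T1), solvability can be decided within a bound of the
same form.

\emph{Lower bounds.} Take an instance of \textsc{Succinct 3Sat}, with variables
$y_0,\dots,y_{n-1}$. Put $N=2n$ and $I=\{0,\dots,N-1\}$. For a vector $v$, let
$(\sigma v)(i)=v(i+1)$, where $v(N)=0$. For $l\in\{1,2,3\}$ and $\eta\in\{0,1\}$,
let $f_{l,\eta}(j)=i$ if the $l$-th literal of clause $j$ asserts $y_i=\eta$, and
leave $f_{l,\eta}$ undefined elsewhere. Consider the following conditions on
nonnegative vectors $t,g,g',s_0,s_1,c_0,\dots,c_3$ and a number $e\in[0,1]$:
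\begin{gather}
t(0)=\tfrac12,\qquad t(i)=4\,t(i+1)\quad(i<N-1),\label{EQ:H1}\\
g+g'=t,\qquad g=s_0+2\sigma g,\qquad g'=s_1+2\sigma g,\label{EQ:H2}\\
2\,g(0)\,g'(0)=|\sigma g|,\label{EQ:H3}\\
c_0+c_1+c_2+c_3=\sigma^nt,\qquad
\sum_{l=1}^3(f_{l,\eta})_*c_l\le s_\eta\quad(\eta=0,1),\label{EQ:H4}\\
e=e^2,\qquad e+|c_0|\le1.\label{EQ:H5}
\end{gather}
They can be written as an elementary system of polynomial size. Numbers are
vectors supported at $0$. Shifts, restrictions to a range of indices, and
summation into coordinate $0$ are maps $f_*$. Multiples are repeated sums, and
inequalities are equations with a slack vector. The condition $t(0)=1/2$ says that
$t(0)+t(0)$ has mass $1$. All auxiliary vectors have mass at most $1$, because
(\ref{EQ:H1}) gives $t(i)=4^{-i}/2$ and $|t|<2/3$.

Assume (\ref{EQ:H1}) and (\ref{EQ:H2}). For $i<N$ put $x_i=g(i)/t(i)$,
$a_i=s_0(i)/t(i)$ and $b_i=s_1(i)/t(i)$, and put $x_N=0$. Then (\ref{EQ:H2}) reads
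\begin{equation}\label{EQ:TENT}
x_i=a_i+\tfrac12x_{i+1},\qquad1-x_i=b_i+\tfrac12x_{i+1}.
\end{equation}
In particular $a_i+b_i=1-x_{i+1}$. Multiplying the two equations gives
\[
x_i(1-x_i)=a_ib_i+\tfrac14x_{i+1}+\tfrac14x_{i+1}(1-x_{i+1}).
\]
Multiply by $4^{-i}$ and sum over $i<N$. The result is
\[
x_0(1-x_0)=\sum_{i=0}^{N-1}4^{-i}a_ib_i+\sum_{i=1}^{N-1}4^{-i}x_i .
\]
The left-hand side is $4g(0)g'(0)$ and the last sum is $2|\sigma g|$. Hence the
single equation (\ref{EQ:H3}) is equivalent to
\begin{equation}\label{EQ:COMPL}
s_0(i)\,s_1(i)=0\quad\text{for every }i\in I.
\end{equation}

Suppose that there is a solution with $e=1$, so that $c_0=0$. Put $y_i=1$ if
$s_1(i)>0$, and $y_i=0$ otherwise. For each clause $j$ we have $t(n+j)>0$, so
$c_l(j)>0$ for some $l\ge1$. If the $l$-th literal of the clause asserts
$y_i=\eta$, then $s_\eta(i)>0$ by (\ref{EQ:H4}), and the literal is true by
(\ref{EQ:COMPL}). So the formula is satisfiable.

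Conversely, take any truth assignment $y$. Put $x_n=1/2$, $x_{n+1}=1$, and $x_i=0$
for $i>n+1$. For $i=n-1,\dots,0$ put
\[
x_i=\tfrac12x_{i+1}\ \text{ if }y_i=1,\qquad
x_i=1-\tfrac12x_{i+1}\ \text{ if }y_i=0 .
\]
The numbers $a_i,b_i$ determined by (\ref{EQ:TENT}) are nonnegative and satisfy
$a_ib_i=0$ for all $i<N$. This solves (\ref{EQ:H1})--(\ref{EQ:H3}). Taking
$c_0=\sigma^nt$, $c_1=c_2=c_3=0$ and $e=0$ always completes the solution.

Now let $y$ be a satisfying assignment. For $i<n$, the number $x_{i+1}$ lies in
$(0,1)$ and is a multiple of $2^{-(n-i)}$. Therefore
\[
s_{y_i}(i)=t(i)(1-x_{i+1})\ge2^{-n-i-1}\ge4^{-n}>|\sigma^nt| .
\]
For each clause $j$, choose a position $l$ containing a true literal and put
$c_l(j)=t(n+j)$. Let all other entries of $c_0,\dots,c_3$ be zero. The displayed
inequality gives (\ref{EQ:H4}), and we may take $e=1$.

The set of possible values of $e$ is thus $\{0,1\}$ if the formula is satisfiable,
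and $\{0\}$ otherwise. By Proposition~\ref{PROP:SIM}, this is the set of coherent
values of $P(\varphi_e)$ given $P(\gamma)=1$, in every class containing the
regular standard models. So $\gamma\wedge\varphi_e$ is p-consistent exactly when
the formula is satisfiable. The premise $\gamma$ is always p-consistent. The least
coherent probability of the conclusion $\no{\varphi_e}$ is $1$ if the formula is
unsatisfiable, and $0$ otherwise. \qed
\end{proof}

\begin{remark}
Since $\mathrm{NP}\neq\mathrm{NEXP}$, no polynomial-time translation reduces
p-entailment between nested conditionals to p-entailment between ordinary
conditional events. This needs no unproved assumption from complexity theory.
\end{remark}

For generalized modus ponens, the coherent assessments form the set
$\{(x,y,z)\in[0,1]^3:xy\le z\le xy+1-x\}$ \cite[Theorem $4'$]{SPG17}. We now
determine which sets can take its place when one certain premise is allowed.

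\begin{theorem}\label{THM:SETS}
Consider the class of all models or the class of standard models, and let
$S\subseteq[0,1]^n$. There are sentences $\gamma,\varphi_1,\dots,\varphi_n$ with
\[
S=\{z:(1,z)\in\Pi(\{\gamma,\varphi_1,\dots,\varphi_n\})\}
\]
if and only if $S$ is closed and semialgebraic over $\Q$. For the two regular
classes the same holds without the word ``closed''. In all cases the sentences can
be taken in two variables.
\end{theorem}
\begin{proof}
Necessity follows from Corollary~\ref{COR:SA}.

Let $S$ be closed and semialgebraic over $\Q$, and describe it by non-strict
inequalities as in (T3). Each algebraic coefficient has the form $a+by$, where
$a,b\in\Q$ and $y$ is the only root in $[0,1]$ of some integer polynomial. Treat
these $y$ as new variables, subject to their polynomial equations. Replace each
inequality $f\ge0$ by $f-cy'=0$, with a new variable $y'\in[0,1]$ and a positive
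integer $c$ that bounds $f$ on the unit cube. Express conjunctions of equations by
sums of squares, and disjunctions by products. After clearing denominators, $S$ is
the projection onto the first $n$ coordinates of a set
\[
\{v\in[0,1]^d:q(v)=0\},\qquad q\in\mathbb Z[v_1,\dots,v_d].
\]
Write $q=q_+-q_-$, where each of $q_+$ and $q_-$ is a sum of at most $2^r$
monomials with coefficient $1$, repetitions being allowed. Use elementary
equations with $I=\{0\}$, so that the unknowns are numbers in $[0,1]$. Compute
each monomial, halve it $r$ times by equations $u=w+w$, and add the results. All
intermediate values lie in $[0,1]$. Finally require $2^{-r}q_+=2^{-r}q_-$.
Proposition~\ref{PROP:SIM} gives the required sentences, with
$\varphi_i=\varphi_{v_i}$.

For the regular classes, let $S$ be any subset of the cube that is semialgebraic
over $\Q$. Write it as a finite union of systems of strict and non-strict
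inequalities. Replace each $f>0$ by $f-u\ge0$, with one new variable $u\in[0,1]$
common to all of them. Then $S$ is the projection of the part of the resulting set
where $u>0$. Proceed as before, and add the conjunct $(\Omega|\varphi_u)$ to
$\gamma$. This conjunct equals $\Omega$ whenever it is defined. In a regular model
it is defined exactly when $P(\varphi_u)>0$. \qed
\end{proof}

In particular, for all models and for standard models, the coherent values of a
conclusion from one certain premise can form any finite union of closed intervals
and points in $[0,1]$ with algebraic endpoints, and no other set.

For ordinary conditional events, Adams \cite{Ad75} bounds the uncertainty
$1-P(\varphi)$ of a p-entailed conclusion by the sum of the uncertainties of the
premises. The following is what remains of this bound under nesting.

\begin{corollary}
Consider the class of all models or the class of standard models. A p-consistent
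family $\{\gamma_1,\dots,\gamma_n\}$ p-entails $\varphi$ if and only if there are
$c>0$ and an integer $d\ge1$ such that every coherent assessment satisfies
\[
(1-P(\varphi))^d\le c\sum_{i=1}^n(1-P(\gamma_i)).
\]
No single $d$ works for all inferences with two premises in two variables.
\end{corollary}
\begin{proof}
The inequality clearly implies p-entailment. For the converse we use the
\L{}ojasiewicz inequality \cite[Cor.~2.6.7]{BCR98}: if $f,g$ are polynomials and
$g$ vanishes at the zeros of $f$ in a compact semialgebraic set, then
$|g|^d\le c|f|$ on that set for some $c,d$. It applies by Corollary~\ref{COR:SA}.

Given $d$, apply Theorem~\ref{THM:SETS} to the curve $1-z_1=(1-z_2)^{d+1}$. Then
$\{\gamma,\varphi_1\}$ is p-consistent and p-entails $\varphi_2$. For every $c$,
the inequality with exponent $d$ fails as $z_2$ tends to $1$. \qed
\end{proof}

\section{Concluding Remarks}\label{SEC:END}
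Probabilistic modus ponens keeps its classical bounds at every depth, and
coherence is still characterized by finite systems. The logic as a whole is
nevertheless very different from the logic of ordinary conditional events. With
two variables, p-entailment is coNEXP-complete, and one certain premise can impose
any closed constraint that is semialgebraic over $\Q$. Adding the conjunction
formula (\ref{EQ:CONJ}) and the iteration formula (\ref{EQ:ITER}), over a fixed
set of variables, changes neither conclusion.

Two questions are left open here. The upper bound for standard models uses the
fact that the number of variables is fixed, and we have not determined the
complexity when that number is part of the input. Theorem~\ref{THM:SETS} uses one
certain premise, and it would be interesting to characterize the sets $\Pi(\F)$
themselves.

\end{document}
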